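# The smallest fluctuations of the integrated square error under martingale difference errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close the integrated square error (ISE) of a regression estimator can be to its mean when the errors are martingale differences with conditional variance one and bounded conditional moments of order $p\in(2,4)$. We treat kernel-type estimators with bandwidth $h$ on an equispaced design, for a smooth regression function and without oversmoothing. Independent errors always produce fluctuations of order at least $1/(n\sqrt h)$. When $h=o(n^{4/p-2})$, dependent errors can produce much smaller ones. The smallest order in probability for triangular arrays is then $n^{-1}(nh)^{(p-2)/(4-p)}$, and arrays with stationary rows attain an order $a_n$ if and only if $n^{2/p}a_n\to\infty$. For both classes we also find exactly the normalizations under which every probability law is a limit law of the centered ISE. For each normalization in the stationary range, one ergodic perturbation of Gaussian white noise produces all laws along subsequences.

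*2020 Mathematics Subject Classification.* Primary 60F05; Secondary 60G42, 60G10, 62G08.

*Keywords.* Integrated square error; martingale differences; quadratic forms; anti-concentration; stationary sequences; limit laws.

## 1. Introduction

Suppose that an unknown function $f$ is observed with noise at fixed design points,

$$Y_{n,i}=f(x_{n,i})+\varepsilon_{n,i},\qquad i=1,\dots,n.$$

A linear estimator of $f$ and its integrated square error are

$$\hat f_n(x)=\sum_{i=1}^nW_{n,i}(x)Y_{n,i},\qquad I_n=\int_0^1(\hat f_n(x)-f(x))^2dx .$$

For independent errors, limit theorems for $I_n$ go back to Hall [9] for kernel estimators and to Ioannides [11] for general weights. Miao, Ye and Zhang [13] considered martingale difference errors with nonrandom conditional variances and bounded conditional moments of order $p\in(2,4]$. They addressed asymptotic normality and the rate at which $I_n-EI_n$ tends to zero. For general quadratic forms, Bhansali, Giraitis and Kokoszka [3] gave conditions for asymptotic normality in i.i.d. variables whose fourth moment may be infinite, and Giraitis, Taniguchi and Taqqu [7] gave such conditions for martingale differences.

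Under the error assumptions of [13], the mean $EI_n$ and the variance of the off-diagonal part of $I_n$ are exactly the same as under independence. One would expect that dependence and heavy tails can only add to the fluctuations. This suggests a question which, as far as we know, has not been considered: *can such errors bring $I_n$ closer to its mean than any independent errors can, and if so, how close?*

The nearest results concern sums. Lee, Peres and Smart [12] proved a Gaussian upper bound for small-ball probabilities of martingales with bounded increments and nonrandom conditional variances. Gurel-Gurevich, Peres and Zeitouni [8] showed that adaptively chosen variances can raise these probabilities by a power of $n$, although they still tend to zero. For stationary sequences with no martingale structure, partial sums can have arbitrary limit laws; see Volný [16], Thouvenot and Weiss [14], and Aaronson and Weiss [1].

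We answer the question for kernel-type estimators on an equispaced design, under assumptions (A)–(D) below. For bandwidths $h=o(n^{4/p-2})$, the diagonal part of $I_n$ can cancel the remaining part with high probability. The best possible accuracy is different for independent, stationary and general errors, and we determine it in all three cases. Section 2 contains the statements and Section 3 the proofs.

We usually drop the index $n$. The letters $C,c$ stand for positive constants that do not depend on $n$ and may change from line to line. We write $a_n\ll b_n$ for $a_n/b_n\to0$, $a_n\asymp b_n$ for $c\le a_n/b_n\le C$, and $\|X\|_r=(E|X|^r)^{1/r}$. Estimates involving $n$ are meant for all sufficiently large $n$.

## 2. Main results

Fix $2<p<4$. We work under the following assumptions.

**(A)** Each row of errors is adapted to a filtration $(\mathcal F_i)$, and for a constant $M$ independent of $n$ and $i$,

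$$E(\varepsilon_i|\mathcal F_{i-1})=0,\qquad E(\varepsilon_i^2|\mathcal F_{i-1})=1,\qquad E(|\varepsilon_i|^p|\mathcal F_{i-1})\le M\quad a.s.$$

**(B)** The design is $x_i=i/n$, and $h=h_n$ satisfies $h\to0$ and $nh\to\infty$.

**(C)** For some integer $m\ge1$, the derivative $f^{(m)}$ is Lipschitz on $[0,1]$ and $nh^{2m+1}=O(1)$.

**(D)** The weights have the following properties.

(i) $|W_i(x)|\le C(nh)^{-1}\mathbf 1\{|x-x_i|\le h\}$ for all $i$ and all $x\in[0,1]$.

(ii) $\sum_iW_i(x)P(x_i)=P(x)$ on $[0,1]$ for every polynomial $P$ of degree less than $m$.

(iii) There is a function $w=w_n$, vanishing outside $[-h,h]$, such that $W_i(x)=w(x-x_i)$ for all $i$ and all $x\in[2h,1-2h]$.

**Remark 2.1.** Assumption (D) holds for local polynomial estimators of degree $m-1$ whose kernel is bounded, nonnegative, supported in $[-1,1]$ and bounded away from zero near the origin. For (i) and (ii) see [15, Section 1.6]; (iii) follows from (B). This covers the Nadaraya–Watson and local linear estimators. Assumption (C) allows the usual bandwidth $h\asymp n^{-1/(2m+1)}$.

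Let $\mathcal M$ be the class of all arrays satisfying (A), and let $\mathcal I$ consist of those with independent entries in each row. Let $\mathcal S$ consist of those whose $n$th row is the beginning of a strictly stationary sequence $(\varepsilon_{n,i})_{i\ge1}$ satisfying (A) for all $i\geq 1$. This sequence may depend on $n$. Put

$$s_n=\frac1{n\sqrt h},\qquad \kappa_n=\min\{1,\,n^{1-2/p}\sqrt h\},\qquad R_n=\frac{s_n}{\kappa_n},$$

and

$$r_n(\mathcal I)=s_n,\qquad r_n(\mathcal S)=s_n\kappa_n,\qquad r_n(\mathcal M)=s_n\kappa_n^{p/(4-p)}.$$

The condition $\kappa_n\to0$ means that $h\ll n^{4/p-2}$. In that case

$$r_n(\mathcal S)=n^{-2/p},\qquad r_n(\mathcal M)=\frac{(nh)^{(p-2)/(4-p)}}{n},\qquad R_n=\frac{n^{2/p-2}}h .$$

We begin with bounds that hold for every array in a class.

**Theorem 2.2.** *Assume (B)–(D), and let $\mathcal C$ be one of $\mathcal I,\mathcal S,\mathcal M$. For every array in $\mathcal C$ there are constants $C,c>0$ such that, for all large $n$,*

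$$\|I_n-EI_n\|_{p/2}\le CR_n\qquad\text{and}\qquad\inf_{z\in\mathbb R}\mathbb P\big(|I_n-z|>c\,r_n(\mathcal C)\big)\ge c .$$

The stationary case comes from a more precise inequality. A stationary sequence can concentrate $I_n$ on a short interval only at the price of a large mean deviation.

**Theorem 2.3.** *Assume (B)–(D). For every array in $\mathcal S$ there is $c>0$ such that, for all large $n$, all $z\in\mathbb R$ and all $r\ge0$,*

$$\mathbb P(|I_n-z|>r)\le c\quad\Longrightarrow\quad r\cdot E|I_n-EI_n|\ge c\,s_n^2 .$$

If $\kappa_n$ is bounded away from zero, Theorem 2.2 shows that $I_n-EI_n$ has exact order $s_n$ for every array in $\mathcal M$. For any bandwidth, independent normal errors attain $r_n(\mathcal I)$. The next theorem shows that the other bounds are sharp when $\kappa_n\to0$.

**Theorem 2.4.** *Assume (B)–(D) and $\kappa_n\to0$. Let $(a_n)$ be a positive sequence.*

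(i) *Some array in $\mathcal M$ satisfies $I_n-EI_n=O_{\mathbb P}(a_n)$ if and only if $r_n(\mathcal M)=O(a_n)$.*

(ii) *Some array in $\mathcal S$ satisfies $I_n-EI_n=O_{\mathbb P}(a_n)$ if and only if $n^{-2/p}\ll a_n$.*

(iii) *Let $\mathcal C$ be $\mathcal S$ or $\mathcal M$. Every probability law on $\mathbb R$ is the limit law of $(I_n-EI_n)/a_n$ for some array in $\mathcal C$ if and only if*

$$r_n(\mathcal C)\ll a_n\ll R_n .$$

Along subsequences, a single sequence of errors suffices.

**Theorem 2.5.** *Assume (B)–(D), $\kappa_n\to0$ and $n^{-2/p}\ll a_n\ll R_n$. There is a strictly stationary ergodic sequence $(\varepsilon_i)$, not depending on $n$ and satisfying (A), such that every probability law on $\mathbb R$ is a subsequential limit law of $(I_n-EI_n)/a_n$. Given $\delta>0$, it can be constructed together with i.i.d. standard normal variables $\xi_i$ so that*

$$E(|\varepsilon_i-\xi_i|^p|\mathcal F_{i-1})\le\delta^p\quad a.s.$$

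**Remark 2.6.** The classical normalization $a_n=s_n$ is admissible in Theorems 2.4(iii) and 2.5. For $h\asymp n^{-1/(2m+1)}$, the condition $\kappa_n\to0$ reads $p<2+2/(4m+1)$. For another example, take $p=12/5$ and $h=n^{-1/2}$. Then

$$R_n=n^{-2/3},\qquad r_n(\mathcal I)=n^{-3/4},\qquad r_n(\mathcal S)=n^{-5/6},\qquad r_n(\mathcal M)=n^{-7/8}.$$

Since $r_n(\mathcal M)R_n\ll s_n^2$ whenever $\kappa_n\to0$, Theorem 2.3 is false without stationarity.

**Remark 2.7.** Put $k_{i,j}=\int_0^1W_iW_j$ and $u_n=\sum_{j<i}k_{i,j}^2$. The central limit theorem of [13] assumes, in its condition D(vi), that $u_nn^2h^3\to\infty$. However, conditions D(i) and D(ii) of that paper imply

$$2u_n\le\int_0^1\!\!\int_0^1\Big(\sum_iW_i(x)W_i(y)\Big)^2dx\,dy\le\frac C{(nh)^2},$$

so that $u_nn^2h^3\le Ch\to0$. Its weight assumptions therefore cannot all hold, and there is no conflict with our results. Under our assumptions $u_n\asymp s_n^2$.

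**Remark 2.8.** Without the moment bound in (A) there is no lower bound at all. The $i$th bracket in (3.1) below either vanishes identically or is a quadratic polynomial in $\varepsilon_i$ whose roots have product $-1$. The centered law on these roots has variance one. Taking it as the conditional law of $\varepsilon_i$ gives $I_n=EI_n$ almost surely. This is a discrete structure equation of the kind studied by Émery [6].

## 3. Proofs of main results

Put $q=p/2\in(1,2)$, $b=nh$, $\beta=E\hat f_n-f$ and $d_i=\int_0^1W_i\beta$. Under (A), the mean $EI_n=\sum_ik_{i,i}+\int_0^1\beta^2$ does not depend on the law of the errors. Expanding the square as in [13] gives

$$I_n-EI_n=\sum_{i=1}^n\Big[k_{i,i}(\varepsilon_i^2-1)+2\varepsilon_i\Big(d_i+\sum_{j<i}k_{i,j}\varepsilon_j\Big)\Big].\tag{3.1}$$

We use two classical inequalities. The first follows from the inequalities of Burkholder [10] and Minkowski, and the second is due to von Bahr and Esseen [2].

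**Proposition 3.1.** *Martingale differences $X_1,\dots,X_N$ satisfy*

$$\Big\|\sum_iX_i\Big\|_p^2\le C_p\sum_i\|X_i\|_p^2,\qquad E\Big|\sum_iX_i\Big|^q\le2\sum_iE|X_i|^q .$$

In particular, under (A), a sum of $T$ of the variables $\varepsilon_i^2-1$ with bounded nonrandom coefficients has $L^q$ norm at most $CT^{1/q}$.

**Lemma 3.2.** *Assume (A). Let $k\ge0$, and let $L=\sum_{i>k}\varepsilon_i(\alpha_i+\sum_{j<i}\alpha_{i,j}\varepsilon_j)$ be a finite sum with nonrandom coefficients. Then*

$$\|L\|_2^2=\sum_{i>k}\Big(\alpha_i^2+\sum_{j<i}\alpha_{i,j}^2\Big),$$

*and $\mathbb P(|L+\Psi|\ge\|L\|_2/2)\ge c$ for every $\mathcal F_k$-measurable $\Psi$, where $c$ depends only on $p$ and $M$.*

*Proof.* The identity follows by successive conditioning. Two applications of Proposition 3.1 give $\|L\|_p\le C\|L\|_2$. We may suppose that $\|L\|_2=1$. Let $L'$ be a conditionally independent copy of $L$ given $\mathcal F_k$. Since $E(L|\mathcal F_k)=0$, Hölder's inequality gives

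$$2=E(L-L')^2\le1+\|L-L'\|_p^2\,\mathbb P(|L-L'|\ge1)^{1-2/p}.$$

Hence $c\le\mathbb P(|L-L'|\ge1)\le2\,\mathbb P(|L+\Psi|\ge1/2)$. □

The next lemma removes the boundary effects.

**Lemma 3.3.** *Assume (B)–(D). There are numbers $k_*\asymp(n^2h)^{-1}$, $\rho_j$ and $e_i$ satisfying*

$$|\rho_j|\le1,\quad\rho_j=0\ \ (j>2b),\quad\sum_{j\ge1}\rho_j^2\ge cb,\quad|e_i|\le C\sqrt b,\quad|e_{i+1}-e_i|\le\frac{C\sqrt b}n,\tag{3.2}$$

*with the following property. For $y\in\mathbb R^n$ define*

$$\Lambda(y)=2\sum_{i=1}^ny_i\Big(e_i+\sum_{j<i}\rho_{i-j}y_j\Big),\qquad Q(y)=\sum_{i=1}^n(y_i^2-1)+\Lambda(y).$$

*Then, under (A), the variable $Q=Q(\varepsilon_1,\dots,\varepsilon_n)$ satisfies*

$$\|k_*^{-1}(I_n-EI_n)-Q\|_q\le Cb.\tag{3.3}$$

*Proof.* Call $i$ interior if $3h\le x_i\le1-3h$. For such $i$ we have $W_i=w(\cdot-x_i)$ on $[0,1]$. Integrating $\sum_jw(x-j/n)=1$ over a subinterval of $[2h,1-2h]$ of length $1/n$ gives $\int w=1/n$. Put

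$$k_*=\int w^2,\qquad\rho_j=k_*^{-1}\int w(x)w(x+j/n)\,dx .$$

The Cauchy–Schwarz inequality and (D)(i) give $(2n^2h)^{-1}\le k_*\le C(n^2h)^{-1}$ and the first two properties in (3.2). For interior $i$ and any $j$ we have $k_{i,j}=k_*\rho_{|i-j|}$ and $\sum_jk_{i,j}=\int W_i=1/n$. Thus $1+2\sum_{j\ge1}\rho_j\ge cb$, and the Cauchy–Schwarz inequality gives the third property.

By Taylor's formula and (D),

$$\Big|\sum_jW_j(x)g(x_j)-g(x)\Big|\le Ch^m\sup|g^{(m)}|,$$

where the supremum is over $[x-h,x+h]\cap[0,1]$. With $g=f$ we get $|\beta|\le Ch^m\le Cb^{-1/2}$, so $|d_i|\le Ck_*\sqrt b$. If $x$ and $x+1/n$ lie in $[2h,1-2h]$, take $g=f(\cdot+1/n)-f$. Then (D)(iii) and (C) give $|\beta(x+1/n)-\beta(x)|\le Cb^{-1/2}/n$. Hence $|d_{i+1}-d_i|\le Ck_*\sqrt b/n$ when $i$ and $i+1$ are interior. Setting $e_i=d_{i'}/k_*$, where $i'$ is the interior index nearest to $i$, completes (3.2).

The difference in (3.3) involves only the $O(b)$ non-interior indices. It has $O(b)$ bounded diagonal coefficients, $O(b^2)$ bounded off-diagonal coefficients, and $O(b)$ linear coefficients of size $O(\sqrt b)$. Proposition 3.1 and Lemma 3.2 now give (3.3). □

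We measure $Q$ against the three scales

$$\sigma=\sqrt{nb},\qquad D=n^{1/q},\qquad\ell=b^{1/(2-q)}.$$

They satisfy $\kappa_n=\min\{1,\sigma/D\}$, $\ \ell=\sigma(\sigma/D)^{q/(2-q)}$ and $b\ell^q=\ell^2$. Consequently

$$\frac{s_n}{k_*}\asymp\sigma,\quad\frac{R_n}{k_*}\asymp\max\{\sigma,D\},\quad\frac{r_n(\mathcal S)}{k_*}\asymp\min\Big\{\sigma,\frac{\sigma^2}D\Big\},\quad\frac{r_n(\mathcal M)}{k_*}\asymp\min\{\sigma,\ell\}.\tag{3.4}$$

All four quantities are of larger order than $b$, so the error in (3.3) is negligible at each of them.

The lower bound for stationary errors rests on the following fact. A martingale that keeps moving, yet is likely at each time to be near a path known in advance, must have a large absolute mean.

**Lemma 3.4.** *Let $B_t=\sum_{j=1}^t(X_j+\gamma_j)$, $0\le t\le N$, where the $X_t$ are martingale differences for a filtration $(\mathcal G_t)$ and the $\gamma_t$ are predictable and integrable. Suppose that there are $\mathcal G_0$-measurable variables $\Psi_t$ with $\mathbb P(|B_t+\Psi_t|>r)\le\epsilon$ for $1\le t\le N$. Then, for $0<v\le r$,*

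$$\frac{v^2}{141\,r}\sum_{t=1}^N\big(\mathbb P(|X_t|\ge v)-5\epsilon\big)\le E|B_N|+\sum_{t=1}^NE|\gamma_t| .$$

*Proof.* Let $\psi(x)=\sqrt{r^2+x^2}$. Using a regular conditional law of $B_t$, let $\lambda_t$ be the unique minimizer of $\lambda\mapsto E(\psi(B_t-\lambda)|\mathcal G_0)$. It is $\mathcal G_0$-measurable, and it is integrable because $|\lambda_t|\le r+2E(|B_t|\,|\mathcal G_0)$. It also satisfies $E(\psi'(B_t-\lambda_t)|\mathcal G_0)=0$. Put $g_t=E\psi(B_t-\lambda_t)$. Then $g_0=r$ and $g_N\le r+E|B_N|$.

Outside an event of probability at most $4\epsilon$ we have $\mathbb P(|B_t+\Psi_t|>r|\mathcal G_0)\le1/4$. There $|\lambda_t+\Psi_t|\le2r$, since otherwise

$$|E(\psi'(B_t-\lambda_t)|\mathcal G_0)|\ge\tfrac34\psi'(r)-\tfrac14>0 .$$

It follows that $\mathbb P(|B_t-\lambda_t|>3r)\le5\epsilon$.

Let $x=B_{t-1}+\gamma_t-\lambda_t$ and $y=x+X_t=B_t-\lambda_t$. The quantity

$$\psi(y)-\psi(x)-\psi'(x)X_t=\int_x^y(y-u)\psi''(u)\,du$$

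is nonnegative. If $|y|\le3r$ and $|X_t|\ge v$, it is at least $\frac{v^2}2\min_{|u|\le4r}\psi''(u)\ge v^2/(141r)$. Since $x$ is $\mathcal G_{t-1}$-measurable, $E\psi'(x)X_t=0$. Also $E\psi(x)\ge g_{t-1}-E|\gamma_t|$, by the minimality of $\lambda_{t-1}$ and because $|\psi'|\le1$. Therefore

$$g_t\ge g_{t-1}-E|\gamma_t|+\frac{v^2}{141r}\big(\mathbb P(|X_t|\ge v)-5\epsilon\big).$$

Summing over $t$ proves the lemma. □

In the other direction, a martingale with small conditional $q$th moments can follow any predictable path of expected total variation $o(N^{1/q})$ for most of $N$ steps. Below the path it stakes just enough to close the gap, as in the bold play of Dubins and Savage [5]. Above the path it makes bets that it is almost certain to lose.

**Lemma 3.5.** *Let $N\ge1$, $0<\delta\le1/4$ and $\alpha>0$. Let $\Phi_1,\dots,\Phi_N$ be predictable and $\Phi_0=0$. Let $U_t$ be uniform on $[0,1]$, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. There is a rule, depending only on $q,N,\delta,\alpha$, which defines $\eta_t$ as a bounded Borel function of $(\Phi_j,U_j)_{j\le t}$ such that*

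$$\eta_t\ge-\tfrac12,\qquad E(\eta_t|\mathcal F_{t-1})=0,\qquad E(|\eta_t|^q|\mathcal F_{t-1})\le2\delta.\tag{3.5}$$

*If $\sum_{t\le N}E|\Phi_t-\Phi_{t-1}|\le\alpha N^{1/q}$, then $S_t=\eta_1+\dots+\eta_t$ satisfies*

$$\frac1N\sum_{t=1}^N\mathbb P(|S_t-\Phi_t|>1)\le C\sqrt\alpha,\tag{3.6}$$

*where $C$ depends only on $q$ and $\delta$. If in addition $\Phi_1=\dots=\Phi_N$, then $\mathbb P(|S_N-\Phi_N|>1)\le C\sqrt\alpha$.*

*Proof.* For $\alpha>1$ take $\eta_t=0$. Suppose that $\alpha\le1$. A *bet of size* $y\ge1$ at time $t$ is won if $U_t\le\pi(y):=\delta y^{-q}$, and its value is then $y$. Otherwise its value is $-\theta(y)$, where $\theta(y)=y\pi(y)/(1-\pi(y))$. Note that $\delta y^{1-q}\le\theta(y)\le1/2$. A bet is centered, and its $q$th absolute moment is at most $\delta+y\pi(y)\le2\delta$. So every bet of predictable size satisfies (3.5).

Put $y_0=N^{1/q}$ and $y_1=(N/\sqrt\alpha)^{1/q}$. Starting from $G_0=0$, let $H_t=G_{t-1}-(\Phi_t-\Phi_{t-1})$ and proceed as follows.

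1. If $H_t>1$, let $\eta_t$ be a bet of size $y_1$, and put $G_t=H_t-\theta(y_1)$.
2. If $-y_0\le H_t<-1$, let $\eta_t$ be a bet of size $|H_t|$, and put $G_t=H_t+\eta_t$.
3. Otherwise put $\eta_t=0$ and $G_t=H_t$.

Unless a bet of the first kind is won, $G_t=S_t-\Phi_t$ for all $t$. The exceptional event has probability at most $N\pi(y_1)\le\sqrt\alpha$. Also, $|G_t|>1$ implies $|H_t|>1$. It therefore suffices to bound $\sum_t\mathbb P(|H_t|>1)$.

We have $G_t>0$ in case 1 and $G_t\le0$ in case 2. Hence

$$E|G_t|=E|H_t|-\theta(y_1)\mathbb P(H_t>1),\qquad E|H_t|\le E|G_{t-1}|+E|\Phi_t-\Phi_{t-1}| .$$

So $E|G_t|\le E|H_t|\le\alpha y_0$. Since $\theta(y_1)\ge\delta\sqrt\alpha\,y_0/N$, we obtain

$$\mathbb P(H_t<-y_0)\le\alpha,\qquad\sum_t\mathbb P(H_t>1)\le\frac{\alpha y_0}{\theta(y_1)}\le\frac{N\sqrt\alpha}\delta .$$

For case 2 use the convex function $\varphi(x)=\int_0^{x^-}q\min\{u,y_0\}^{q-1}du$, where $x^-=\max\{-x,0\}$. Its Lipschitz constant is $qy_0^{q-1}$. In cases 1 and 3, $\varphi(G_t)=\varphi(H_t)$. In case 2, the variable $\varphi(G_t)-\varphi(H_t)-\varphi'(H_t)\eta_t$ is nonnegative, and it equals $(q-1)|H_t|^q$ with conditional probability $\delta|H_t|^{-q}$. Taking expectations and summing gives

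$$(q-1)\delta\sum_t\mathbb P(-y_0\le H_t<-1)\le E\varphi(G_N)+qy_0^{q-1}\sum_tE|\Phi_t-\Phi_{t-1}|\le2q\alpha N .$$

This proves (3.6). If $\Phi_1=\dots=\Phi_N$, then $|G_t|\le1$ for some $t\ge1$ implies $|G_N|\le1$. Thus $\mathbb P(|G_N|>1)\le N^{-1}\sum_t\mathbb P(|G_t|>1)$, which gives the last assertion. □

We insert these bets into the squares of the errors. Call a sequence $(\xi_t)$ *regular* if it satisfies (A), each $\xi_t$ is conditionally symmetric given $\mathcal F_{t-1}$ and almost surely nonzero, and $\sup_tE\xi_t^4<\infty$.

**Lemma 3.6.** *Let $(\xi_t)$ be regular with constant $M$. Let $(\eta_t)$ be adapted, bounded and satisfy (3.5), with $\eta_t$ and $\xi_t$ conditionally independent given $\mathcal F_{t-1}$. Define*

$$\varepsilon_t=\operatorname{sgn}(\xi_t)\sqrt{(1-\eta_t^-)\xi_t^2+\eta_t^+},\qquad\zeta_t=(1-\eta_t^-)(\xi_t^2-1).\tag{3.7}$$

*Then $\varepsilon_t^2-1=\eta_t+\zeta_t$, and the $\zeta_t$ are martingale differences with $E\zeta_t^2\le E\xi_t^4$. The sequence $(\varepsilon_t)$ is regular, and*

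$$E(|\varepsilon_t-\xi_t|^p|\mathcal F_{t-1})\le2\delta(1+M).\tag{3.8}$$

*Proof.* The identity is algebraic. Conditional independence gives the assertions about $\zeta_t$ and the conditional symmetry and variance of $\varepsilon_t$. Since $\varepsilon_t$ and $\xi_t$ have the same sign,

$$|\varepsilon_t-\xi_t|^p\le|\varepsilon_t^2-\xi_t^2|^q\le|\eta_t|^q(1+|\xi_t|^p).$$

This gives (3.8), and hence the moment bound in (A). Finally, $\xi_t^2/2\le\varepsilon_t^2\le\xi_t^2+\eta_t^+$. □

The constant in (A) for $(\varepsilon_t)$ thus depends only on $p$ and $M$, whatever path and parameters are used in Lemma 3.5. This lets us choose paths that depend on the errors being constructed.

The first construction uses stages that shrink geometrically towards the final time, a device also used in [8].

**Lemma 3.7.** *Assume (B)–(D), $\sigma\ll D$ and $0\le\bar a=\bar a_n\ll D$. Let $Z$ be a bounded random variable. There is an array in $\mathcal M$, with $M$ depending only on $p$, such that $Q-\bar aZ=O_{\mathbb P}(\ell)$.*

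*Proof.* Take standard normal variables $\xi_t$ and uniform variables $U_t$, all independent and independent of $Z$. Let $\mathcal F_t$ be generated by $Z$ and $(\xi_j,U_j)_{j\le t}$. We define the errors by (3.7), with $\delta=1/4$ and bets chosen below. Put

$$S_t=\sum_{i\le t}\eta_i,\qquad B_t=\sum_{i\le t}\Big[\zeta_i+2\varepsilon_i\Big(e_i+\sum_{j<i}\rho_{i-j}\varepsilon_j\Big)\Big],\qquad Q_t=S_t+B_t,$$

so that $Q_n=Q$. For any choice of the bets and $u<t$,

$$\|B_t-B_u\|_2\le C\sqrt{b(t-u)},\qquad\|S_t-S_u\|_q\le C(t-u)^{1/q}.\tag{3.9}$$

Let $K$ be the largest integer with $2^{-K}n\ge\ell^q$. Since $\ell\ll\sigma\ll D$, we have $K\to\infty$. Put $t_k=n-\lfloor2^{-k}n\rfloor$. For $1\le k\le K$, stage $k$ consists of the times in $(t_{k-1},t_k]$ and has length $N_k\asymp2^{-k}n$. Call it successful if

$$|Q_{t_{k-1}}+S_{t_k}-S_{t_{k-1}}-\bar aZ|\le1 .$$

Let $\Gamma_k$ be the event that the first $k$ stages are successful, with $\Gamma_0$ the sure event. In stage $k$ apply Lemma 3.5 to the constant path

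$$\Phi^{(k)}=(\bar aZ-Q_{t_{k-1}})\mathbf 1_{\Gamma_{k-1}} .$$

After time $t_K$ put $\eta_t=0$.

For $k\ge1$, on $\Gamma_k$ we have

$$|Q_{t_k}-\bar aZ|\le1+|B_{t_k}-B_{t_{k-1}}|.\tag{3.10}$$

With $\nu=1/q-1/2>0$, it follows that for $k\ge2$

$$\frac{E|\Phi^{(k)}|}{N_k^{1/q}}\le\frac{C\sqrt{bN_k}}{N_k^{1/q}}=C\Big(\frac{\ell^q}{N_k}\Big)^\nu\le C2^{-\nu(K-k)}.$$

For $k=1$ the same ratio is at most $C(1+\bar a)/D=o(1)$. Use these bounds as the parameters $\alpha$ of the stages. The last assertion of Lemma 3.5 bounds $\mathbb P(\Gamma_{k-1}\setminus\Gamma_k)$, and summation gives, for every fixed $j$,

$$\mathbb P(\Gamma_{K-j}^c)\le C2^{-\nu j/2}+o(1).$$

On the other hand, (3.9), (3.10) and $b\ell^q=\ell^2$ give

$$E\big(|Q-\bar aZ|\mathbf 1_{\Gamma_{K-j}}\big)\le1+C\sqrt{b\,2^j\ell^q}+C(2^j\ell^q)^{1/q}\le C2^j\ell .$$

Choosing $j$ large and applying Markov's inequality proves the lemma. □

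A stationary sequence cannot single out the final time. It has to control $Q$ on most windows of length $n$.

**Lemma 3.8.** *Assume (B)–(D) and $\sigma^2/D\ll\bar a\ll D$. Let $\mu$ be a compactly supported law and $0<\delta\le1/4$. Let $(\omega_t)_{t\in\mathbb Z}$ be i.i.d., and let $\xi_t=F(\omega_t,\omega_{t-1},\dots)$ be regular for the filtration of $(\omega_t)$. Adjoin three new independent uniform variables $U_t,U_t',U_t''$ to each $\omega_t$. Then for each large $n$ there is a regular sequence $(\varepsilon_t)$, of the same form in the enlarged variables, such that (3.8) holds and $Q/\bar a\xrightarrow{d}\mu$ as $n\to\infty$.*

*Proof.* The hypothesis implies $\sigma\ll D$. Since also $b\ll\sigma^2/D$, we can choose integers $T\le n$ with

$$\sigma^2/D\ll\sqrt{bT}\ll\min\{\bar a,\sigma\}.\tag{3.11}$$

Fix an integer $K\ge1$ and put $N=(K^2+1)n$. Constants in this proof may depend on $\mu$, $\delta$ and $(\xi_t)$.

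*Step 1: a scheme started at time zero.* Let $Z$ be a function of $U_0''$ with law $\mu$. In this step only, put $\varepsilon_t=\zeta_t=0$ for $t\le0$. Define

$$V_t=\sum_{i=t-n+1}^t\zeta_i+\Lambda(\varepsilon_{t-n+1},\dots,\varepsilon_t),\qquad\bar V_t=\frac1T\sum_{j=1}^TV_{t-j},\qquad\Phi_t=\frac{\bar aZt}n-\sum_{k\ge0}\bar V_{t-kn}.$$

Then $\Phi_0=0$, and $\Phi_t$ depends only on what happened before time $t$. Lemma 3.5 and (3.7) therefore define $\eta_t$, $\varepsilon_t$ and $\zeta_t$ recursively for $1\le t\le N$. The parameter $\alpha$ is chosen below.

Let $1\le u\le n$ and $t\le N$. The difference $V_t-V_{t-u}$ contains at most $2u$ of the $\zeta_i$, and $O(ub)$ products $\varepsilon_i\varepsilon_j$ with bounded coefficients. By (3.2), the squares of its linear coefficients sum to at most $Cub+Cn\cdot u^2b/n^2\le Cub$. Hence

$$\|V_t-V_{t-u}\|_2\le C\sqrt{bu},$$

with $C$ independent of $\alpha$. It follows that $\|V_t-\bar V_t\|_2\le C\sqrt{bT}$ and $\|\bar V_t-\bar V_{t-1}\|_2\le C\sqrt{b/T}$. Thus

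$$\sum_{t\le N}E|\Phi_t-\Phi_{t-1}|\le C_K\big(\bar a+\sigma^2/\sqrt{bT}\big).$$

Choose $\alpha$ so that the right side equals $\alpha N^{1/q}$. By (3.11) and $\bar a\ll D$, we have $\alpha\to0$.

For $n\le t\le N$ we have $\Phi_t-\Phi_{t-n}=\bar aZ-\bar V_t$, and so

$$Q(\varepsilon_{t-n+1},\dots,\varepsilon_t)-\bar aZ=(V_t-\bar V_t)+(S_t-\Phi_t)-(S_{t-n}-\Phi_{t-n}).$$

Since $\bar a\to\infty$, (3.6) and (3.11) show that for every $\epsilon>0$

$$\frac1N\sum_{t=n}^N\mathbb P\big(|Q(\varepsilon_{t-n+1},\dots,\varepsilon_t)-\bar aZ|>\epsilon\bar a\big)\to0.\tag{3.12}$$

*Step 2: random restarts.* Mark a time $u\in\mathbb Z$ if $U_u'\le1/(Kn)$, and obtain $Z_u$ from $U_u''$ as $Z$ was obtained from $U_0''$. After each mark $u$, run the scheme of Step 1, shifted by $u$, at the times $u+1,u+2,\dots$. Continue up to and including the next mark or the time $u+N$, whichever comes first. At all other times put $\eta_t=0$.

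The copy of the scheme in force at time $t$ is determined before $t$. So Lemma 3.6 applies, and $(\varepsilon_t)$ is regular and satisfies (3.8). The construction commutes with shifts, so the sequence has the required form.

Let $-\tau$ be the last mark not exceeding $0$. Then $\mathbb P(\tau=j)\le1/(Kn)$, and $Z_{-\tau}$ has law $\mu$. The probability that $\tau>K^2n$ or that $[1,n]$ contains a mark is at most $e^{-K}+1/K$. The marks are independent of all the other variables. Hence, given that $\tau=j\le K^2n$ and that $[1,n]$ has no mark, the vector $(\varepsilon_1,\dots,\varepsilon_n,Z_{-\tau})$ has the law of $(\varepsilon_{j+1},\dots,\varepsilon_{j+n},Z)$ in Step 1. By (3.12),

$$\limsup_{n\to\infty}\mathbb P(|Q/\bar a-Z_{-\tau}|>\epsilon)\le e^{-K}+1/K .$$

Letting $K=K_n\to\infty$ slowly enough completes the proof. □

**Proof of Theorem 2.3.** Put $\tilde Q=(I_n-EI_n)/k_*$. Proposition 3.1, Lemma 3.2 and (3.3) give, for every array in $\mathcal M$,

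$$\|\tilde Q\|_q\le C(D+\sigma).\tag{3.13}$$

Now let the array belong to $\mathcal S$. Put $N=\lfloor n/2\rfloor$ and $\mathcal G_t=\mathcal F_{n+t}$. Since $2b\le n/2$, for $0\le t\le N$ the variable $Q(\varepsilon_{t+1},\dots,\varepsilon_{t+n})$ is the sum of a $\mathcal G_0$-measurable variable and

$$B_t=\sum_{i=n+1}^{n+t}\Big[\varepsilon_i^2-1+2\varepsilon_i\Big(e_{i-t}+\sum_{1\le k\le2b}\rho_k\varepsilon_{i-k}\Big)\Big].$$

We have $B_t-B_{t-1}=X_t+\gamma_t$, where

$$X_t=\varepsilon_{n+t}^2-1+2\varepsilon_{n+t}\Big(e_n+\sum_{1\le k\le2b}\rho_k\varepsilon_{n+t-k}\Big),\qquad\gamma_t=2\sum_{i=n+1}^{n+t-1}(e_{i-t}-e_{i-t+1})\varepsilon_i .$$

The $X_t$ are martingale differences and the $\gamma_t$ are predictable. By (3.2), $\sum_tE|\gamma_t|\le CN\sqrt{b/n}\le C\sigma$. By stationarity and the martingale property,

$$E|B_N|\le E\Big|\sum_{i=1}^N(\varepsilon_i^2-1)\Big|+C\sigma\le E\Big|\sum_{i=1}^n(\varepsilon_i^2-1)\Big|+C\sigma\le E|\tilde Q|+C\sigma .$$

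Lemma 3.2, (3.2) and $E|\varepsilon_i^2-1|\le2$ provide $c_1>0$ such that $\mathbb P(|X_t|\ge c_1\sqrt b)\ge c_1$ for all $t$.

Put $\epsilon=c_1/10$ and suppose that $\mathbb P(|\tilde Q-z|>r)\le\epsilon/2$. By (3.3), $\mathbb P(|Q-z|>r+Cb)\le\epsilon$ for a suitable $C$. By stationarity, the same holds on each shifted window. Lemma 3.4, with radius $r+Cb$ and $v=c_1\sqrt b$, now gives

$$\sigma^2\le C(r+b)(E|\tilde Q|+\sigma).$$

By (3.13), $b(E|\tilde Q|+\sigma)\ll\sigma^2$. Hence $\sigma^2\le Cr(E|\tilde Q|+\sigma)$.

By Markov's inequality, the choice $z=0$, $r=2E|\tilde Q|/\epsilon$ is always allowed, and it shows that $E|\tilde Q|\ge c\sigma$. So $\sigma^2\le CrE|\tilde Q|$ for every allowed pair $(z,r)$. Multiplying by $k_*^2$ gives the theorem. □

**Proof of Theorem 2.2.** The upper bound is (3.13). Together with Theorem 2.3 and $s_n^2/R_n=r_n(\mathcal S)$, it gives the lower bound for $\mathcal S$.

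For $\mathcal M$, let $T=\lceil\lambda\min\{n,\ell^q\}\rceil$, where $0<\lambda<1/4$. Write $Q-z=\Psi+J+L$, where $\Psi$ is $\mathcal F_{n-T}$-measurable and

$$J=\sum_{i>n-T}(\varepsilon_i^2-1),\qquad L=2\sum_{i>n-T}\varepsilon_i\Big(e_i+\sum_{j<i}\rho_{i-j}\varepsilon_j\Big).$$

By Lemma 3.2 and (3.2), $\mathbb P(|L+\Psi|\ge c_2\sqrt{bT})\ge c_2$, with $c_2>0$ independent of $\lambda$ and $z$. Moreover,

$$\frac{\|J\|_q}{\sqrt{bT}}\le C\Big(\frac T{\ell^q}\Big)^{1/q-1/2}\le C(2\lambda)^{1/q-1/2}.$$

Fixing $\lambda$ small enough, we obtain $\mathbb P(|Q-z|\ge c_2\sqrt{bT}/2)\ge c_2/2$. Since $\sqrt{bT}\ge\sqrt\lambda\min\{\sigma,\ell\}$, the bound follows from (3.3) and (3.4).

For $\mathcal I$ we use a standard decoupling argument; compare [4]. Averaging over all subsets shows that some $A\subset\{1,\dots,n\}$ satisfies

$$\sum_{i\in A,\,j\notin A}\rho_{|i-j|}^2\ge\frac12\sum_{j<i}\rho_{i-j}^2\ge c\sigma^2 .$$

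Let $\varepsilon'$ be an independent copy of $\varepsilon$. Evaluate $Q-z$ at the four vectors that agree with $\varepsilon$ or $\varepsilon'$ on $A$ and with $\varepsilon$ or $\varepsilon'$ off $A$. The four values have the same law, and their alternating sum is

$$2\sum_{i\in A,\,j\notin A}\rho_{|i-j|}(\varepsilon_i-\varepsilon_i')(\varepsilon_j-\varepsilon_j').$$

By Lemma 3.2, applied to the variables $(\varepsilon_i-\varepsilon_i')/\sqrt2$, this sum has modulus at least $c\sigma$ with probability at least $c$. Hence $\mathbb P(|Q-z|\ge c\sigma/4)\ge c/4$, and (3.3) finishes the proof. □

**Proof of Theorem 2.4.** Here $\sigma\ll D$. Put $\bar a=a_n/k_*$. We pass between $Q$ and $I_n$ by (3.3) and (3.4).

(i) Necessity follows from Theorem 2.2. Sufficiency follows from Lemma 3.7 with target $0$.

(iii) Suppose that $r_n(\mathcal C)\ll a_n\ll R_n$. Every compactly supported law is a limit law, by Lemma 3.7 if $\mathcal C=\mathcal M$, and by Lemma 3.8 with standard normal $\xi_t$ if $\mathcal C=\mathcal S$. The constant in (A) does not depend on the law. Compactly supported laws are weakly dense, so a diagonal choice of rows gives every law.

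Conversely, suppose that every law is a limit law. Since the point mass at zero is one, Theorem 2.2 forces $r_n(\mathcal C)\ll a_n$. If $a_n\ge cR_n$ along a subsequence, then every limit law has a finite moment of order $q$, by Theorem 2.2 and Fatou's lemma. This excludes the Cauchy law, so $a_n\ll R_n$.

(ii) If $r_n(\mathcal S)\ll a_n$, apply (iii) with the normalization $\min\{a_n,s_n\}$. Conversely, suppose that an array in $\mathcal S$ satisfies $I_n-EI_n=O_{\mathbb P}(a_n)$, and that $a_n\le Cr_n(\mathcal S)$ along a subsequence. As $r_n(\mathcal S)/R_n=\kappa_n^2\to0$, the variables $(I_n-EI_n)/R_n$ tend to zero in probability along this subsequence. They are bounded in $L^q$ with $q>1$, so $E|I_n-EI_n|=o(R_n)$ there. Theorem 2.3, with $r$ a large multiple of $a_n$, gives $s_n^2=o(r_n(\mathcal S)R_n)=o(s_n^2)$, a contradiction. □

**Proof of Theorem 2.5.** Choose compactly supported laws $\mu_1,\mu_2,\dots$ such that every tail of this sequence is weakly dense. Let $(\omega_t)_{t\in\mathbb Z}$ be i.i.d., where $\omega_t$ consists of a standard normal variable $\xi_t$ and countably many uniform variables, all independent. Let $(\mathcal F_t)$ be its natural filtration.

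Write $I_n(\varepsilon)$ for the ISE with errors $\varepsilon$. It is a polynomial of degree two in the errors. So there are constants $C_n$ such that jointly stationary sequences with mean zero and variance one satisfy

$$E|I_n(\varepsilon)-I_n(\varepsilon')|\le C_na_n\|\varepsilon_0-\varepsilon_0'\|_2 .\tag{3.14}$$

Put $\varepsilon^{(0)}=\xi$ and $n_0=0$. Given a regular sequence $\varepsilon^{(k-1)}$ and integers $n_1<\dots<n_{k-1}$, choose $0<\delta_k\le2^{-k}\delta$ with $C_{n_j}\delta_k\le2^{-k}$ for $1\le j<k$. Apply Lemma 3.8 to $\varepsilon^{(k-1)}$ and $\mu_k$, with $\bar a=a_n/k_*$ and three uniform coordinates not used before. Together with (3.3), it yields $n_k>n_{k-1}$ and a regular sequence $\varepsilon^{(k)}$ such that

$$E\big(|\varepsilon_t^{(k)}-\varepsilon_t^{(k-1)}|^p\,\big|\,\mathcal F_{t-1}\big)\le\delta_k^p,$$

and such that the law of $(I_{n_k}(\varepsilon^{(k)})-EI_{n_k})/a_{n_k}$ is within Lévy distance $1/k$ of $\mu_k$. The unused coordinates are independent of those used so far, so their presence in $\mathcal F_{t-1}$ changes no conditional law.

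For each $t$, the variables $\varepsilon_t^{(k)}$ converge in $L^p$ to a limit $\varepsilon_t$. The conditional means and variances pass to the limit. The conditional Minkowski inequality gives $E(|\varepsilon_t-\xi_t|^p|\mathcal F_{t-1})\le\delta^p$, so (A) holds. Since $\varepsilon_t$ is a fixed function of $(\omega_t,\omega_{t-1},\dots)$, the sequence is stationary and ergodic. Finally, (3.14) gives

$$a_{n_k}^{-1}E|I_{n_k}(\varepsilon)-I_{n_k}(\varepsilon^{(k)})|\le C_{n_k}\sum_{j>k}\delta_j\le2^{-k}.$$

Thus the Lévy distance between $\mu_k$ and the law of $(I_{n_k}(\varepsilon)-EI_{n_k})/a_{n_k}$ tends to zero. Every law is a limit point of $(\mu_k)$, and the theorem follows. □

**Remark 3.9.** For a fixed stationary sequence, subsequences are unavoidable even for the single limit $0$. Assume (A)–(D) with $h=n^{-\gamma}$, $0<\gamma<1$. Take the form $Q$ for sample size $Kn$, and subtract the $K$ forms for sample size $n$ evaluated on consecutive blocks. The squares cancel, leaving a variable of the type in Lemma 3.2. Its $L^2$ norm is at least $(cK^{(1-\gamma)/2}-C)\sqrt K\,\sigma$, which exceeds $\sigma$ for a large fixed $K$. By that lemma it is not $o_{\mathbb P}(\sigma)$. By stationarity, $I_n-EI_n=o_{\mathbb P}(s_n)$ therefore cannot hold along the full sequence.
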